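# Using Balanced Taylor Models to Obtain Near-Optimal Frank-Wolfe Methods for Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In empirical risk minimization with linear prediction, a Frank-Wolfe method can avoid reading the $n$ observations at most iterations by working on a quadratic model of the losses. Its dependence on $n$ is then governed by the number of models it builds. Xiong and Freund showed that $O(\varepsilon^{-1/2})$ Taylor models suffice when the losses have Lipschitz second derivatives. We determine, up to a logarithmic factor, how many models are needed when the bound may depend on neither $n$ nor the dimension. For these losses our deterministic method builds $O(\varepsilon^{-1/4})$ models and keeps the optimal $O(1/\varepsilon)$ number of linear minimizations. It builds $O(\varepsilon^{-1/3})$ models if only the first derivatives are Lipschitz, and $O(\varepsilon^{-1/2})$ if the losses are nonsmooth. The guarantees hold on every compact convex set. We also prove that all three exponents are optimal among methods, randomized or not, that access the feasible set by solving weighted least squares problems.

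## 1. Introduction

We study constrained empirical risk minimization with linear prediction:

$$\mathrm{ERM}_\ell:\qquad \min_{x\in\mathcal C}\ F(x):=\frac1n\sum_{i=1}^n l_i(w_i^\top x). \tag{1.1}$$

Here $w_i\in\mathbb R^p$ is the feature vector of observation $i$ and $l_i$ is a univariate loss. Let $W$ be the matrix with columns $w_i$, and let $x^\star$ be an optimal solution.

**Assumption 1.1.**

1. The set $\mathcal C$ is compact and convex, and has a linear minimization oracle (LMO).
2. For each $i$ we know a closed interval $I_i$ of length $R>0$ that contains $w_i^\top x$ for all $x\in\mathcal C$.
3. Each $l_i$ is convex and $G$-Lipschitz on $I_i$.
4. On $I_i$, $l_i'$ is $L$-Lipschitz and $l_i''$ is $\hat L$-Lipschitz.

All constants are positive. We allow $\hat L=\infty$, or $L=\hat L=\infty$, which means that the corresponding derivatives need not exist. No norm on $\mathbb R^p$ appears in the assumption.

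### 1.1. Examples of loss functions

The hinge, absolute and quantile losses have finite $G$ only. The Huber and squared hinge losses also have finite $L$. The logistic and cubed hinge losses have finite $\hat L$ as well. If $\mathcal C$ is the unit ball of a norm and $\|w_i\|_*\le R/2$, one can take $I_i=[-R/2,R/2]$.

### 1.2. Quadratic models for linear prediction

By a *model* we mean a function

$$Q(x)=\frac1n\sum_{i=1}^n m_i(w_i^\top x),\qquad m_i\text{ a convex univariate quadratic}. \tag{1.2}$$

One pass over the data produces the $O(p^2)$ coefficients of $Q$. After that, the cost of a Frank-Wolfe step on $Q$ does not depend on $n$. Minimizing $Q$ is a constrained weighted least squares problem. Such problems are the basic step of iteratively reweighted least squares [16], of Newton's method, and of ADMM with diagonal penalties.

### 1.3. Motivation and literature review

The standard Frank-Wolfe method makes $O(1/\varepsilon)$ LMO calls, which is optimal [8, 10], but it reads all the data before each call. The Taylor-point Updating Frank-Wolfe method (TUFW) of Xiong and Freund [21] uses a model (1.2) in which $m_i$ is the Taylor polynomial of $l_i$ at an earlier prediction. When $\hat L<\infty$, it needs only $O(\varepsilon^{-1/2})$ complete updates of the model. This raises the question that we answer here:

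> *If every observation may choose its own quadratic, how few models suffice, and can that number be attained with $O(1/\varepsilon)$ LMO calls?*

Conditional gradient sliding [11] and the contracting Newton method [6] also need $O(\varepsilon^{-1/2})$ passes. For nonsmooth losses, smoothing and ADMM need $O(1/\varepsilon)$ steps [12, 17]. Accelerated second-order methods attain the exponent $1/3$ [5] and, under Euclidean assumptions, $2/7$ [15]. The latter is optimal when $F$ is accessed through a second-order black box [1].

Other approaches can do better in particular regimes. Interior-point bounds [18] are logarithmic in $1/\varepsilon$ but grow with the size of the problem. The special structure of the logistic loss also permits a logarithmic dependence [3]. Variance-reduced Newton methods [19, 22] save evaluations of individual losses under Euclidean assumptions, with $\varepsilon$-dependence $\varepsilon^{-2/7}$. Our concern is the number of models, for all losses satisfying Assumption 1.1 and uniformly in $n$ and $p$.

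Our method builds on four known ideas:

- the primal-dual view of the Frank-Wolfe method [2, 13];
- contraction of the feasible set [5, 6];
- an inner Frank-Wolfe loop [11];
- Nesterov's excessive gap technique [17], which smooths both the primal and the dual problem while constraining the product of the two smoothing parameters.

The new step is to divide this product separately for each observation, and to control the resulting error by a covariance inequality (Lemma 3.3). The closest precedent we know for gains from coordinatewise reweighting is in maximum flow algorithms [4, 9, 14]. Our lower bound uses a chain construction in the tradition of [1, 20].

### 1.4. Contributions

- We develop a deterministic method whose optimality gap after $k$ models, apart from the chosen tolerance of the inner loop, is
$$O\Big(\min\Big\{\frac{GR}{k^2},\ \frac{LR^2}{k^3},\ \frac{\hat LR^3}{k^4}\Big\}\Big).$$
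To our knowledge, each of the three rates is new for (1.1).
- For smooth losses, the method needs $O(1+LR^2/\varepsilon)$ LMO calls. Unlike the bound for TUFW, this does not involve $\hat L$.
- We prove that each rate is optimal up to logarithmic factors among methods that access $\mathcal C$ by minimizing models. The lower bound allows randomization, exact minimization and arbitrary nonnegative weights.

### 1.5. Outline

Section 2 presents the method and the cost of an iteration. Section 3 gives its guarantees, and Section 4 gives the lower bound. Section 5 extends the nonsmooth guarantee to unbounded sets.

### 1.6. Notation

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The indicator vector of a set $X$ is $\mathbf 1_X$. Let

$$\bar D^2:=\max_{x,x'\in\mathcal C}\tfrac1n\|W^\top(x-x')\|_2^2\le R^2 .$$

For convex $f:\mathbb R\to\mathbb R$, $f'$ is the right derivative and $f''$ is the associated measure, identified with its density when it has one. Throughout, $\xi$ is uniform on $[-1,1]$. It only serves to write integrals.

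## 2. A Frank-Wolfe Method with Balanced Taylor Models (BTFW)

The method uses the parameters

$$\gamma_k:=\frac5{k+5},\qquad \theta_k:=\min\{L,\,2\hat LR\gamma_k\},\qquad B_k:=\min\{4G,\,5R\gamma_k\theta_k\},$$

$$\mu_k:=R\gamma_k^2B_k=\min\{4GR\gamma_k^2,\ 5LR^2\gamma_k^3,\ 10\hat LR^3\gamma_k^4\}. \tag{2.1}$$

An affine loss serves as its own model. We now describe the model of a non-affine loss, and drop the index $i$.

**Splitting the loss.** Write $l=\varphi_k+r_k$ on $I$, as follows. If $\theta_k=L$, set $r_k=0$. Otherwise let $r_k''=(l''-\theta_k)_+$, with $r_k$ and $r_k'$ vanishing at the left end of $I$. Extend $\varphi_k$ affinely outside $I$ using its end slopes, and define

$$\psi_k(y):=\max_{z\in I}\{yz-\varphi_k(z)\}.$$

All three functions are convex. The function $\varphi_k$ is non-affine and $G$-Lipschitz, so $\varphi_k''(\mathbb R)\le2G$. Its derivative is $\theta_k$-Lipschitz when $\theta_k<\infty$. The derivative $\psi_k'$ takes values in $I$, and $\psi_k''(\mathbb R)=R$.

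The part $r_k$ will be replaced by a Taylor polynomial. The part $\varphi_k$ will be handled together with $\psi_k$ by averaging over windows.

**Windows.** For a convex Lipschitz function $f$ and $h>0$, define the average, the secant slope and the trapezoid error by

$$A_hf(z):=\mathbb E f(z+h\xi),\qquad S_hf(z):=\frac{f(z+h)-f(z-h)}{2h}=\mathbb Ef'(z+h\xi),$$

$$T_hf(z):=\frac{f(z+h)+f(z-h)}2-A_hf(z)=h\,\mathbb E[\xi f'(z+h\xi)].$$

Then $S_hf=(A_hf)'$. On an interval $J$, the function $S_hf$ is Lipschitz with constant $f''(J+[-h,h])/(2h)$. Since $T_hf(z)=\frac h4\int(1-(t-z)^2/h^2)_+\,f''(dt)$, we also have

$$\frac14\int(h-|t-z|)_+\,f''(dt)\ \le\ T_hf(z)\ \le\ \frac h4f''(\mathbb R). \tag{2.2}$$

Each observation has a current prediction $z\in I$ and a dual estimate $y\in\mathbb R$. We omit the index $k$ when it is clear.

**Definition 2.1 (Balancing Rule).** Let $J:=(1-\gamma)z+\gamma I$, an interval of length $\gamma R$ contained in $I$. Find $M\in I$, $N\in\mathbb R$ and $h>0$ such that, with

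$$d:=\mu/h,\qquad b:=(1-\gamma)z+\gamma M,\qquad e:=(1-\gamma)y+\gamma N,$$

we have

$$N=S_h\varphi(b),\qquad M=S_d\psi(e),\qquad T_h\varphi(b)=T_d\psi(e),\qquad \varphi''(J+[-h,h])\le B. \tag{2.3}$$

Set $\lambda:=\min\{\theta,B/(2h)\}$ and

$$m(v):=\big(N+r'(b)\big)v+\frac\gamma2\big(2\lambda+r''(b)\big)(v-M)^2. \tag{2.4}$$

The Taylor point $b$ is a forecast of the next prediction. The vector of all Taylor points need not have the form $W^\top x$. The third equation of (2.3) divides the fixed product $hd=\mu$ between a primal and a dual window so that their trapezoid errors agree.

---

**Algorithm 2.1 (BTFW).**

**Input:** $x^0\in\mathcal C$ and $\varepsilon>0$. Set $y_i^0:=0$ for all $i$.

**For** $k=0,1,2,\dots$:

1. **Build the model.** Apply the Balancing Rule to each pair $(w_i^\top x^k,y_i^k)$, and form $Q_k$ by (1.2) and (2.4).
2. **Run Frank-Wolfe on the model.** Stop at a point $s^k\in\mathcal C$ with
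$$\max_{x\in\mathcal C}\langle\nabla Q_k(s^k),s^k-x\rangle\le\delta_k:=\mu_k+\varepsilon/2 .$$
3. **Update the solution.** Set $x^{k+1}:=(1-\gamma_k)x^k+\gamma_ks^k$.
4. **Update the dual estimates.** For each observation, let $v=w^\top s^k$, $z^+=w^\top x^{k+1}$ and $\Delta=\varphi_k-\varphi_{k+1}$. Set
$$y^+:=(1-\gamma_k)y^k+\gamma_k\big(m'(v)-r_k'(z^+)\big),\qquad y^{k+1}:=y^+-\mathbb E\,\Delta'\big(\psi_k'(y^++d\xi)\big).$$

---

The last correction accounts for the change in the splitting. If $\hat L=\infty$, both $r_k$ and $\Delta$ vanish.

**Proposition 2.2.** *The system (2.3) has a solution.*

*Proof.* If $\varphi''(\mathbb R)\le B$, put $\bar h=\infty$. Otherwise $B=5R\gamma\theta$, and $h\mapsto\varphi''(J+[-h,h])$ is continuous and is at most $R\gamma\theta$ at $h=0$. In that case let $\bar h$ be the first value at which it equals $B$.

For finite $h\in(0,\bar h]$, the last condition of (2.3) holds. The map

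$$M\mapsto S_d\psi\Big((1-\gamma)y+\gamma S_h\varphi\big((1-\gamma)z+\gamma M\big)\Big)$$

sends $I$ into $I$ and has Lipschitz constant at most $\gamma^2\frac B{2h}\frac R{2d}=\frac14$. Hence the first two equations have a unique solution, which is continuous in $h$. The corresponding $b$ and $e$ stay bounded. By the intermediate value theorem, it suffices to show that $T_h\varphi(b)-T_d\psi(e)$ takes both signs.

As $h\to0$, (2.2) gives $T_h\varphi(b)\to0$ and $T_d\psi(e)\to\infty$. If $\bar h=\infty$, these limits are reversed as $h\to\infty$.

If $\bar h<\infty$, then $\varphi''([b-\bar h,b+\bar h])\ge B-R\gamma\theta=4R\gamma\theta$, so $\bar h\ge2\gamma R$. At $h=\bar h$, (2.2) gives

$$T_h\varphi(b)\ge\frac14\int_0^{h}\varphi''([b-h+t,b+h-t])\,dt\ge\frac14\int_0^{2\gamma R}(4R\gamma\theta-2\theta t)\,dt=\theta\gamma^2R^2,$$

whereas $T_d\psi(e)\le\mu R/(4h)\le\frac58\theta\gamma^2R^2$. ∎

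The proof shows how to solve (2.3): bisect on $h$, with a contraction as the inner loop. As is customary for univariate proximal maps, we regard the scalar computations in Steps 1 and 4 as exact. We denote their cost per observation by fS. They involve only the univariate function $l_i$, and not $n$, $p$ or $\mathcal C$. Let fLMO denote the cost of an LMO call.

**Proposition 2.3.** *Suppose $L<\infty$. Iteration $k$ uses one pass over the data, costing $O(n(p^2+\mathrm{fS}))$ flops. It also uses $O(1+\gamma_kL\bar D^2/\delta_k)$ inner steps, each costing one LMO call and $O(p^2)$ further flops.*

*Proof.* Step 4 and the next Step 1 can share a pass, in which each observation adds a rank-one term to the Hessian of the model. We have $m_i''\le\gamma_k(2\theta_k+L-\theta_k)\le2\gamma_kL$. Therefore

$$C:=\max_{x,x'\in\mathcal C}(x-x')^\top\nabla^2Q_k\,(x-x')\le2\gamma_kL\bar D^2 .$$

By [8, Theorem 2], one of the first $t\ge2$ Frank-Wolfe iterates has Frank-Wolfe gap at most $27C/(4(t+2))$. Each inner step needs one product of a $p\times p$ matrix with a vector. ∎

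## 3. Convergence Guarantees for Convex Loss Functions

The proofs of the following results are in Section 3.1.

**Theorem 3.1.** *Under Assumption 1.1, the iterates of Algorithm 2.1 satisfy, for all $k\ge1$,*

$$F(x^k)-F(x^\star)\le\frac\varepsilon2+\min\left\{\frac{1000\,GR}{(k+4)^2},\ \frac{6250\,LR^2}{(k+4)^3},\ \frac{62500\,\hat LR^3}{(k+4)^4}\right\}.$$

**Corollary 3.2.** *Algorithm 2.1 finds an $\varepsilon$-optimal solution with*

$$K\le1+\min\left\{45\Big(\frac{GR}\varepsilon\Big)^{1/2},\ 24\Big(\frac{LR^2}\varepsilon\Big)^{1/3},\ 19\Big(\frac{\hat LR^3}\varepsilon\Big)^{1/4}\right\}$$

*models. If $L<\infty$, it makes $O(K+L\bar D^2/\varepsilon)$ LMO calls, and the total number of flops is*

$$O\left((\mathrm{fLMO}+p^2)\Big[K+\frac{L\bar D^2}\varepsilon\Big]+n(p^2+\mathrm{fS})K\right).$$

For nonsmooth losses we can bound the LMO calls by first passing to Moreau envelopes with $L=G^2/\varepsilon$. These are $G$-Lipschitz and lie at most $\varepsilon/2$ below the losses. Table 3.1 collects the resulting bounds.

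**Table 3.1.** Orders of complexity, with $c_0=GR$, $c_1=LR^2$ and $c_2=\hat LR^3$.

| Losses | Method | Models | LMO calls |
|---|---|---|---|
| Lipschitz | smoothing and sliding [11] | $c_0/\varepsilon$ | $(c_0/\varepsilon)^2$ |
| | **BTFW** | $(c_0/\varepsilon)^{1/2}$ | $(c_0/\varepsilon)^2$ |
| Lipschitz $l_i'$ | standard Frank-Wolfe [8] | $c_1/\varepsilon$ | $c_1/\varepsilon$ |
| | sliding [11] | $(c_1/\varepsilon)^{1/2}$ | $c_1/\varepsilon$ |
| | **BTFW** | $(c_1/\varepsilon)^{1/3}$ | $c_1/\varepsilon$ |
| Lipschitz $l_i''$ | TUFW [21] | $((c_1+c_2)/\varepsilon)^{1/2}$ | $(c_1+c_2)/\varepsilon$ |
| | **BTFW** | $(c_2/\varepsilon)^{1/4}$ | $c_1/\varepsilon$ |

In the table, sliding is applied with the seminorm $\|W^\top x\|_2/\sqrt n$, and $n$ Taylor-point updates of TUFW count as one model. The analysis in [21] uses finer diameter measures, which we have bounded in terms of $R$. It also needs only convexity of $F$, whereas we use convexity of each loss and knowledge of the intervals $I_i$.

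### 3.1. Proofs of results

We track a duality gap in which $\varphi$ and $\psi$ are averaged over their windows. The first lemma explains the balancing: equal trapezoid errors cost only $hd$, however large they are individually.

**Lemma 3.3.** *Every solution of (2.3) satisfies*

$$A_h\varphi(b)+A_d\psi(e)-Nb-Me+MN\le\mu .$$

*Proof.* We first show that bounded nondecreasing functions $Y,Z$ of $\xi$ satisfy

$$\operatorname{Cov}(Y,Z)\ge\mathbb E[\xi Y]\,\mathbb E[\xi Z]. \tag{3.1}$$

Both sides are bilinear and are unchanged by adding constants. Each such function is, almost everywhere, a constant plus a nonnegative mixture of indicators of events $\{\xi>t\}$. It therefore suffices to consider two such indicators, with probabilities $\pi\ge\pi'$. Then the left side is $\pi'(1-\pi)$ and the right side is $\pi(1-\pi)\pi'(1-\pi')$. This proves (3.1).

Now take $Y=\varphi'(b+h\xi)$ and $Z=\psi'(e+d\xi)$, with the same $\xi$. Let $c=T_h\varphi(b)=T_d\psi(e)$. Then

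$$\mathbb EY=N,\qquad \mathbb EZ=M,\qquad \mathbb E[\xi Y]=c/h,\qquad \mathbb E[\xi Z]=c/d .$$

The point $Z$ attains the maximum defining $\psi(e+d\xi)$. Convexity of $\varphi$ thus gives

$$\psi(e+d\xi)=(e+d\xi)Z-\varphi(Z)\le(e+d\xi)Z-\varphi(b+h\xi)-Y(Z-b-h\xi).$$

Taking expectations,

$$A_h\varphi(b)+A_d\psi(e)\le Me+Nb+2c-MN-\operatorname{Cov}(Y,Z).$$

By (3.1), $2c-\operatorname{Cov}(Y,Z)\le2c-c^2/\mu\le\mu$. ∎

The next lemma analyzes one step for a single observation, wherever the inner loop places its prediction.

**Lemma 3.4.** *Consider a solution of (2.3). Let $v\in I$, $\alpha\in[\gamma\lambda,4\gamma\lambda]$ and $t=N+\alpha(v-M)$. For all $h_0,d_0>0$ with $h_0d_0\ge\mu$,*

$$A_h\varphi\big((1-\gamma)z+\gamma v\big)+A_d\psi\big((1-\gamma)y+\gamma t\big)\le(1-\gamma)\big[A_{h_0}\varphi(z)+A_{d_0}\psi(y)\big]+\gamma vt+\gamma\mu .$$

*Proof.* Put $P=A_h\varphi(b)+A_d\psi(e)$, and let $c\ge0$ be as in the previous proof. Averaging the gradient inequalities at $b+h\xi$ and $e+d\xi$ gives

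$$A_{h_0}\varphi(z)+A_{d_0}\psi(y)\ge P+N(z-b)+M(y-e)+c\Big(\frac{h_0}h+\frac{d_0}d-2\Big).$$

The last term is nonnegative because $h_0d_0\ge hd$. Also $(1-\gamma)(z-b)=\gamma(b-M)$ and $(1-\gamma)(y-e)=\gamma(e-N)$. Multiplying by $1-\gamma$ and applying Lemma 3.3, we obtain

$$(1-\gamma)\big[A_{h_0}\varphi(z)+A_{d_0}\psi(y)\big]\ge P-\gamma(P-Nb-Me+2MN)\ge P-\gamma(MN+\mu). \tag{3.2}$$

Write $u=v-M$. The two arguments on the left side of the lemma are $b+\gamma u\in J$ and $e+\gamma\alpha u$. The derivative of $A_h\varphi$ is $\lambda$-Lipschitz on $J$, and that of $A_d\psi$ is $R/(2d)$-Lipschitz. So the left side is at most

$$P+\gamma Nu+\gamma M\alpha u+\gamma u^2\Big(\frac{\gamma\lambda}2+\frac{R\gamma\alpha^2}{4d}\Big).$$

Since $\gamma\lambda\le\alpha\le2\gamma B/h=2d/(\gamma R)$, the quantity in parentheses is at most $\alpha$. The whole expression is then at most $P+\gamma(vt-MN)$. Combining this with (3.2) proves the lemma. ∎

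The freedom in $\alpha$ absorbs the Taylor error of $r$.

**Lemma 3.5.** *Let $v\in I$ and $z^+=(1-\gamma)z+\gamma v$. Then $m'(v)-r'(z^+)=N+\alpha(v-M)$ for some $\alpha\in[\gamma\lambda,3\gamma\lambda]$.*

*Proof.* With $u=v-M$, we have

$$m'(v)-r'(z^+)=N+2\gamma\lambda u-\big[r'(b+\gamma u)-r'(b)-r''(b)\gamma u\big].$$

If $r''$ vanishes on $J$, the bracket is zero. Otherwise $\theta=2\hat LR\gamma$. Since $r''$ is $\hat L$-Lipschitz and $|u|\le R$, the bracket has absolute value at most $\hat L\gamma^2u^2/2\le\gamma\theta|u|/4$. It remains to prove $\lambda\ge\theta/4$, that is, $\theta h\le2B$.

In this case $l''$ exceeds $\theta$ somewhere on $J$, so $\varphi''\ge\theta/2$ throughout $J$. Thus $2G\ge\varphi''(J)\ge\theta\gamma R/2$, which implies $B\ge\theta\gamma R$. This settles the case $h\le2\gamma R$. If $h>2\gamma R$, then (2.2) and (2.3) give

$$\frac{\theta\gamma Rh}{16}\le T_h\varphi(b)=T_d\psi(e)\le\frac{\gamma^2R^2B}{4h}.$$

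Hence $\theta h\le4\gamma RB/h<2B$. ∎

The last lemma shows that changing the splitting does not increase the gap. Let $\kappa=\theta_{k+1}/\theta_k$, with $\kappa=1$ if both are infinite.

**Lemma 3.6.** *In Step 4, for every $z^\star\in I$,*

$$A_h\varphi_{k+1}(z^+)+A_{\kappa d}\psi_{k+1}(y^{k+1})-y^{k+1}z^\star+\Delta(z^+)-\Delta(z^\star)\le A_h\varphi_k(z^+)+A_d\psi_k(y^+)-y^+z^\star .$$

*Proof.* If $\kappa=1$, then $\Delta=0$ and equality holds. Otherwise $\varphi_k$ and $\varphi_{k+1}$ are differentiable. Moreover $0\le\Delta''\le(1-\kappa)\varphi_k''$, because $\min\{l'',\kappa\theta_k\}\ge\kappa\min\{l'',\theta_k\}$. Since $\Delta$ is convex, Jensen's inequality gives

$$A_h\varphi_{k+1}(z^+)+\Delta(z^+)\le A_h\varphi_k(z^+). \tag{3.3}$$

Let $X=y^++d\xi$, $Z=\psi_k'(X)$ and $Y=X-\Delta'(Z)$, so that $\mathbb EY=y^{k+1}$. The number $Y-\varphi_{k+1}'(Z)=X-\varphi_k'(Z)$ lies in the normal cone of $I$ at $Z$. Hence $Z$ also attains the maximum defining $\psi_{k+1}(Y)$, and

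$$\psi_{k+1}(Y)=\psi_k(X)+\Delta(Z)-\Delta'(Z)Z\le\psi_k(X)+\Delta(z^\star)-\Delta'(Z)z^\star .$$

Taking expectations,

$$\mathbb E\psi_{k+1}(Y)-y^{k+1}z^\star-\Delta(z^\star)\le A_d\psi_k(y^+)-y^+z^\star. \tag{3.4}$$

Consider two values $X_1<X_2$ with maximizers $Z_1<Z_2$. The normal cone conditions give $X_1\le\varphi_k'(Z_1)$ and $\varphi_k'(Z_2)\le X_2$. Therefore

$$\Delta'(Z_2)-\Delta'(Z_1)\le(1-\kappa)(X_2-X_1),$$

and this is also true if $Z_1=Z_2$. It follows that $Y=y^{k+1}+\kappa d\xi+V$, where $V$ is a nondecreasing function of $\xi$ with mean zero. Consequently

$$\mathbb E\psi_{k+1}(Y)\ge A_{\kappa d}\psi_{k+1}(y^{k+1})+\mathbb E\big[\psi_{k+1}'(y^{k+1}+\kappa d\xi)\,V\big].$$

The last term is the covariance of two nondecreasing functions of $\xi$, so it is nonnegative. Together with (3.3) and (3.4), this proves the lemma. ∎

*Proof of Theorem 3.1.* Fix an observation with a non-affine loss. Let $z^k=w^\top x^k$ and $z^\star=w^\top x^\star$, and define

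$$\Phi^k:=\inf_{h,d>0,\ hd\ge\mu_k}\big\{A_h\varphi_k(z^k)+A_d\psi_k(y^k)\big\}-y^kz^\star+r_k(z^k)-r_k(z^\star).$$

By Jensen's inequality and the definition of $\psi_k$,

$$\Phi^k\ge l(z^k)-l(z^\star). \tag{3.5}$$

Let $v=w^\top s^k$ and $t=m'(v)-r_k'(z^{k+1})$, so that $y^+=(1-\gamma_k)y^k+\gamma_kt$. By Lemma 3.5, Lemma 3.4 applies to $(v,t)$. Convexity of $r_k$ gives

$$r_k(z^{k+1})-r_k(z^\star)\le(1-\gamma_k)\big[r_k(z^k)-r_k(z^\star)\big]+\gamma_kr_k'(z^{k+1})(v-z^\star).$$

Add this to the inequality of Lemma 3.4, subtract $y^+z^\star$, and take the infimum over $h_0,d_0$. The result is

$$A_h\varphi_k(z^{k+1})+A_d\psi_k(y^+)-y^+z^\star+r_k(z^{k+1})-r_k(z^\star)\le(1-\gamma_k)\Phi^k+\gamma_km'(v)(v-z^\star)+\gamma_k\mu_k .$$

We have $r_{k+1}=r_k+\Delta$ on $I$. Also $h\cdot\kappa d=\kappa\mu_k\ge\mu_{k+1}$, because $\kappa\ge\gamma_{k+1}/\gamma_k$ and $B_k$ is nonincreasing. Lemma 3.6 therefore shows that the left side is at least $\Phi^{k+1}$. Thus

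$$\Phi^{k+1}\le(1-\gamma_k)\Phi^k+\gamma_km'(v)(v-z^\star)+\gamma_k\mu_k. \tag{3.6}$$

For an affine loss, (3.5) and (3.6) hold with $\Phi^k:=l(z^k)-l(z^\star)$.

Let $\bar\Phi^k$ be the average of $\Phi^k$ over the observations. The average of $m'(v)(v-z^\star)$ is $\langle\nabla Q_k(s^k),s^k-x^\star\rangle\le\delta_k$. Hence

$$\bar\Phi^{k+1}\le(1-\gamma_k)\bar\Phi^k+\gamma_k(2\mu_k+\varepsilon/2).$$

We claim that $\bar\Phi^k\le10\mu_{k-1}+\varepsilon/2$ for $k\ge1$. The case $k=1$ follows from $\gamma_0=1$. By (2.1), $\mu_{k-1}\le\big(\frac{k+5}{k+4}\big)^4\mu_k$. By the inequality of arithmetic and geometric means, $k(k+5)^4\le(k+4)^5$. Therefore

$$10(1-\gamma_k)\mu_{k-1}+2\gamma_k\mu_k\le10\mu_k\Big(\frac{k+4}{k+5}+\frac1{k+5}\Big)=10\mu_k,$$

which completes the induction. The theorem follows from (3.5) and (2.1). ∎

*Proof of Corollary 3.2.* Let $K\ge1$ be the least integer with $20\mu_{K-1}\le\varepsilon$. Then $x^K$ is $\varepsilon$-optimal, and (2.1) gives the bound on $K$.

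The ratio $\gamma_k/\mu_k=1/(R\gamma_kB_k)$ is nondecreasing. So if $K\ge2$, minimality of $K$ gives

$$\sum_{k=0}^{K-2}\frac{\gamma_k}{\delta_k}\le\frac{(K-1)\gamma_{K-2}}{\mu_{K-2}}\le\frac{100}\varepsilon .$$

In addition, $\gamma_{K-1}/\delta_{K-1}\le2/\varepsilon$. Summing the costs in Proposition 2.3 completes the proof. ∎

## 4. Lower Bounds for Model-Based Methods

We now show that no other choice of models gives better exponents. It is convenient to work with the set of predictions $\mathcal Z=W^\top\mathcal C$, and to write $F(z)=\frac1n\sum_il_i(z_i)$.

**Definition 4.1.** A *model-based method* is given the losses and their intervals, but not $\mathcal Z$. In each round it chooses $a\in\mathbb R_+^n$ and $g\in\mathbb R^n$, and receives an exact minimizer over $\mathcal Z$ of

$$\sum_{i=1}^n\big(\tfrac12a_iz_i^2+g_iz_i\big). \tag{4.1}$$

Ties are broken by a rule that is part of the instance. After its last round, the method outputs a point $\hat z\in\mathbb R^n$. It may use randomization and unlimited computation.

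BTFW with exact inner solves is model-based. A lower bound for exact solves also applies to methods that accept an arbitrary approximate inner solver.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $q\in\{0,1,2\}$, and let every loss be $l(z)=z_+^{q+1}/(q+1)!$. For every $K\ge1$ there is an $n$, polynomial in $K$, such that for every model-based method with $K$ rounds there is an instance with compact convex $\mathcal Z\subset[-7,7]^n$ on which, with probability at least $1/2$,*

$$\hat z\notin\mathcal Z\qquad\text{or}\qquad F(\hat z)-\min_{\mathcal Z}F\ge\frac{c}{(K\log(K+1))^{q+2}}.$$

The three losses have $G=1$, $L=1$ and $\hat L=1$, respectively. Rescaling the predictions and the losses, and using Corollary 3.2, gives the following.

**Corollary 4.3.** *Let $c_0=GR$, $c_1=LR^2$ and $c_2=\hat LR^3$. If only $c_q$ is prescribed, the optimal worst-case number of rounds of a model-based method, over all $n$, is $(c_q/\varepsilon)^{1/(q+2)}$ up to a factor $O(\log(c_q/\varepsilon))$, as $\varepsilon\to0$.*

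The hard instance is an instance of (1.1) with $W$ the identity. Repeating every observation equally often changes neither $F$ nor the available queries, so the bound also holds with $n\gg p$. It does not apply to methods with other access to $\mathcal C$, such as an explicit description.

### 4.1. Proofs of results

Notation in this subsection is independent of Sections 2 and 3.

The instance hides a chain of *link* groups, whose predictions must be pushed to zero, among *decoy* groups, whose predictions must move far. A model cannot distinguish the two kinds of group before they are revealed. It therefore resists the motion of the decoys, and progress along the chain decays geometrically.

Let $m\ge128$ be the least integer with $(K+1)\Lambda<m$, where $\Lambda:=\lceil\log_2(256m^2)\rceil$. Then $m=O(K\log(K+1))$. For an integer $s$ to be chosen later, put

$$n=16m^2s,\qquad\sigma=\frac1{4m},\qquad\rho=\frac14\sqrt{\frac sm},\qquad\eta=\frac{\rho^2}{4096\,m}.$$

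Choose uniformly at random disjoint subsets $P_1,\dots,P_m$ (links) and $E_1,\dots,E_m$ (decoys) of $[n]$, each of size $s$. We call them *groups*. With $P_{m+1}=\emptyset$, define

$$U_j:=[n]\setminus(P_1\cup\dots\cup P_{j+1}\cup E_1\cup\dots\cup E_j)\qquad(0\le j\le m),$$

$$v_j:=\mathbf 1_{P_{j+1}}-\mathbf 1_{P_j}-\mathbf 1_{E_j}+\kappa_j\mathbf 1_{U_j}\qquad(1\le j\le m).$$

Here $\kappa_j>0$ is chosen so that the entries of $v_j$ sum to zero. Since $|U_j|\ge n/2$, we have $\kappa_j\le1/(4m^2)$. Also $\|v_j\|_1=4s$.

For $\alpha\in[0,1]^m$, let

$$u(\alpha):=\mathbf 1_{P_1}-\sigma\mathbf 1_{[n]}+\sum_j\alpha_jv_j .$$

Let $\mathcal Z_t$ be the set of $z\in[-7,7]^n$ such that

$$\|z-u(\alpha)\|_2\le\rho\Big(1-\frac1{2m}\sum_j\alpha_j\Big) \tag{4.2}$$

for some $\alpha\in[0,1]^m$ with $\alpha_j=0$ for all $j>t$. These sets are nested, compact and convex. The set $\mathcal Z_t$ depends only on the groups outside $U_t$. We take $\mathcal Z:=\mathcal Z_m$.

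**Lemma 4.4.** *We have $\|u(\alpha)\|_\infty\le2$ and $\min_{\mathcal Z}F=0$. Every $z\in\mathcal Z_{m-1}$ satisfies $F(z)\ge l(1/(2m))/(16m)$.*

*Proof.* Set $\alpha_0=1$. Since $\sum_j\kappa_j\le\sigma$, up to an additive term in $[-\sigma,0]$ the entries of $u(\alpha)$ equal $\alpha_{j-1}-\alpha_j$ on $P_j$, $-\alpha_j$ on $E_j$, and $0$ elsewhere. This proves the first claim. It also shows that the point $u(1,\dots,1)\in\mathcal Z$ is nonpositive, which proves the second.

If $\alpha_m=0$ and (4.2) holds, then the sum of $z$ over the $ms$ link coordinates is at least $s(1-m\sigma)-\rho\sqrt{ms}=s/2$. Their mean is thus at least $1/(2m)$. They form a fraction $1/(16m)$ of all coordinates, so Jensen's inequality gives the last claim. ∎

Call a query $(a,g)$ *$t$-typical* if

$$\Big||S\cap X|-\frac{s|S|}{|U_t|}\Big|\le\eta \tag{4.3}$$

for every group $X\subset U_t$ and every set $S$ of the form $\{i\in U_t:(a_i,g_i)\in\Pi\}$, where $\Pi\subset\mathbb R^2$ is an open half-plane.

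**Lemma 4.5.** *Let $t'=t+\Lambda<m$. If the query is $t$-typical, then (4.1) has the same minimum over $\mathcal Z_{t'}$ as over $\mathcal Z$.*

*Proof.* **Optimality conditions.** Let $(z,\alpha)$ be optimal for the problem over $\mathcal Z_{t'}$, and write $u=u(\alpha)$. Constraint (4.2) is strictly feasible, so it has a Lagrange multiplier $\lambda\ge0$. If $\lambda=0$, then $z$ minimizes (4.1) over the whole box, and we are done.

Otherwise (4.2) is active, so $f:=u-z$ satisfies $\rho/2\le\|f\|_2\le\rho$. Put

$$\tau=\frac{\|f\|_2}\lambda,\qquad\theta_i=\frac{\tau a_i}{1+\tau a_i},\qquad\beta_i=\frac{\tau g_i}{1+\tau a_i},\qquad\Gamma_j=\langle f,v_j\rangle+\frac{\rho\|f\|_2}{2m}.$$

Optimality in $z_i$ says that $z_i$ is the projection of $(1-\theta_i)u_i-\beta_i$ onto $[-7,7]$. The derivative of the Lagrangian in $\alpha_j$ is $\Gamma_j/\tau$, so $\alpha_j>0$ implies $\Gamma_j\le0$. To prove optimality over $\mathcal Z$, it suffices to show that $\Gamma_j\ge0$ for all $j>t'$.

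If $|\beta_i|\le5$, then $f_i=\theta_iu_i+\beta_i$. If $|\beta_i|>5$, then $|z_i|>3$ and so $1\le|f_i|\le9$. Hence $H:=\{i\in U_t:|\beta_i|>5\}$ has at most $\rho^2$ elements. Writing $\hat\beta_i$ for the projection of $\beta_i$ onto $[-5,5]$, we get

$$|f_i-\theta_iu_i-\hat\beta_i|\le16\,(\mathbf 1_H)_i\qquad(i\in U_t). \tag{4.4}$$

**Averaging over hidden groups.** Fix $j\ge t+2$, so that $v_j$ is supported in $U_t$. Let $\chi:U_t\to[0,1]$ have mean $\bar\chi$, and suppose its strict superlevel sets are cut out by half-planes as in (4.3). Integrating (4.3) over the levels gives $|\sum_{i\in X}(\chi_i-\bar\chi)|\le\eta$ for each group $X\subset U_t$. By taking complements, the corresponding sum over $U_m$ is at most $2m\eta$ in absolute value.

Therefore, if a vector $\omega$ is constant on each group and on $U_m$, then

$$\Big|\sum_{i\in U_t}(\chi_i-\bar\chi)\,\omega_i\,(v_j)_i\Big|\le(3+4m\kappa_j)\,\eta\|\omega\|_\infty\le4\eta\|\omega\|_\infty. \tag{4.5}$$

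After multiplication by $1+\tau a_i$, each inequality $\theta_i>\zeta$, $\beta_i>\zeta$ or $\beta_i<\zeta$ is linear in $(a_i,g_i)$. So we may apply (4.5) in three ways.

- With $\chi=\theta$ and $\omega=u$, it gives $|\sum_i\theta_iu_i(v_j)_i-\bar\theta\langle u,v_j\rangle|\le8\eta$.
- With $\chi=(\hat\beta+5)/10$ and $\omega=\mathbf 1_{[n]}$, it gives $|\langle\hat\beta,v_j\rangle|\le40\eta$, since the entries of $v_j$ sum to zero.
- With $\chi$ the indicator of $\{\beta>5\}$ and then of $\{\beta<-5\}$, and with $\omega=\operatorname{sign}v_j$, it gives $\sum_{i\in H}|(v_j)_i|\le4s|H|/|U_t|+8\eta\le\rho^2/(2m^2)+8\eta$.

Combining these with (4.4), and using $m\ge128$,

$$|\langle f,v_j\rangle-\bar\theta\langle u,v_j\rangle|\le176\eta+\frac{8\rho^2}{m^2}\le\frac{\rho^2}{8m}.$$

Since $\|f\|_2\ge\rho/2$ and $\rho^2=s/(16m)$, we conclude that

$$\Gamma_j\ge\bar\theta\langle u,v_j\rangle+\frac{s}{128m^2}\qquad(j\ge t+2), \tag{4.6}$$

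where $0\le\bar\theta\le1$.

**Decay along the chain.** For $i\le j-2$, the vector $v_i$ is constant on the support of $v_j$, so $\langle v_i,v_j\rangle=0$. Also $\langle v_{j-1},v_j\rangle=-(1-\kappa_{j-1})s$. For $j\ge2$, $v_j$ is orthogonal to $\mathbf 1_{P_1}$ and $\mathbf 1_{[n]}$. Thus, with $\alpha_{m+1}=0$,

$$\langle u,v_j\rangle\ge\alpha_j\|v_j\|_2^2-s(\alpha_{j-1}+\alpha_{j+1})\qquad(j\ge2). \tag{4.7}$$

Moreover $\|v_j\|_2^2\ge3s$ for $j<m$.

Let $t+2\le j\le t'$. If $\alpha_j>0$, then $\Gamma_j\le0$, and (4.6) forces $\langle u,v_j\rangle<0$. By (4.7),

$$3\alpha_j\le\alpha_{j-1}+\alpha_{j+1}.$$

This also holds if $\alpha_j=0$. Starting from $\alpha_{t'+1}=0$, backward induction gives $\alpha_j\le\alpha_{j-1}/2$ for all these $j$. Hence $\alpha_{t'}\le2^{1-\Lambda}\le1/(128m^2)$.

For $j>t'$, (4.7) now gives $\langle u,v_j\rangle\ge-s/(128m^2)$. By (4.6), $\Gamma_j\ge0$. ∎

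*Proof of Theorem 4.2.* Break ties as follows. Find the least $j$ for which $\mathcal Z_j$ contains a minimizer over $\mathcal Z$, and return the minimizer in $\mathcal Z_j$ of least Euclidean norm.

Fix the random choices of the method. Append a round $K+1$ with $a=\mathbf 1_{[n]}$ and $g=-\hat z$. If $\hat z\in\mathcal Z$, the answer in this round is $\hat z$.

Consider a simulated run in which round $k$ is answered by the same rule, with $\mathcal Z_{k\Lambda}$ in place of $\mathcal Z$. Its $k$th query depends only on the groups outside $U_t$, where $t=(k-1)\Lambda$. Conditional on these groups, each remaining group is a uniformly random $s$-subset of $U_t$.

By Hoeffding's inequality for sampling without replacement [7], (4.3) fails for a given pair $(S,X)$ with probability at most $2\exp(-2\eta^2/s)$. Half-planes have VC dimension $3$, so they cut out at most $(n+1)^3$ sets $S$. The probability that the $k$th query fails to be $(k-1)\Lambda$-typical for some $k\le K+1$ is therefore at most

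$$4m(K+1)(n+1)^3\exp\big(-2^{-31}s/m^4\big).$$

This is at most $1/2$ for a suitable $s=O(m^4\log m)$.

Outside this event, Lemma 4.5 and induction on $k$ show that the simulated and real runs coincide. A feasible output then lies in $\mathcal Z_{(K+1)\Lambda}\subset\mathcal Z_{m-1}$. By Lemma 4.4, its optimality gap is at least

$$\frac1{16m\,(2m)^{q+1}(q+1)!}.$$

Averaging over the method's random choices, some fixed choice of the groups makes the output infeasible or this far from optimal with probability at least $1/2$. Since $m=O(K\log(K+1))$, the theorem follows. ∎

## 5. Extension to Unbounded Feasible Sets

The nonsmooth rate needs bounds only on the optimal predictions.

**Proposition 5.1.** *Suppose that $\mathcal C$ is convex, $W^\top\mathcal C$ is closed, each $l_i$ is convex, non-affine and $G$-Lipschitz on $\mathbb R$, and $w_i^\top x^\star\in I_i$ for all $i$. Run BTFW with $L=\hat L=\infty$, with $\varphi_k=l_i$ on all of $\mathbb R$, and with exact minimization in Step 2. Then $F(x^k)-F(x^\star)\le1000\,GR/(k+4)^2$.*

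*Proof.* Here $r_k=\Delta=0$ and $\varphi''(\mathbb R)\le B$. Thus Proposition 2.2 holds for every $z\in\mathbb R$. The function $S_h\varphi$ is $\lambda$-Lipschitz on all of $\mathbb R$, so Lemma 3.4 holds for all $z,v\in\mathbb R$. Each $m_i$ is strongly convex, so Step 2 has a solution. The proof of Theorem 3.1 now applies with $\varepsilon=0$. ∎

For example, consider a directed graph with $n$ arcs of unit capacity and feasible demands. Let $\mathcal C$ be the affine space of flows meeting the demands, and let each loss be the distance of an arc's flow from $[0,1]$. Minimizing a model is one electrical flow computation. After $k$ such computations, the total capacity violation is $O(n/k^2)$, so $n^{1/3}$ computations leave a violation of $O(n^{1/3})$. For comparison, [14] uses $\tilde O(n^{3/7})$ electrical flows, and [9] reaches the exponent $1/3$ with non-quadratic subproblems.

Our results are theoretical, and we have not tested BTFW numerically. We do not know whether the logarithm in Theorem 4.2 can be removed.

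## References

[1] Y. Arjevani, O. Shamir and R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, *Math. Program.* 178 (2019).

[2] F. Bach, Duality between subgradient and conditional gradient methods, *SIAM J. Optim.* 25 (2015).

[3] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian, Acceleration with a ball optimization oracle, *NeurIPS*, 2020.

[4] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman and S.-H. Teng, Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs, *STOC*, 2011.

[5] N. Doikov and Yu. Nesterov, Contracting proximal methods for smooth convex optimization, *SIAM J. Optim.* 30 (2020).

[6] N. Doikov and Yu. Nesterov, Affine-invariant contracting-point methods for convex optimization, *Math. Program.* 198 (2023).

[7] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963).

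[8] M. Jaggi, Revisiting Frank-Wolfe: projection-free sparse convex optimization, *ICML*, 2013.

[9] T. Kathuria, Y. P. Liu and A. Sidford, Unit capacity maxflow in almost $O(m^{4/3})$ time, *FOCS*, 2020.

[10] G. Lan, The complexity of large-scale convex programming under a linear optimization oracle, arXiv:1309.5550.

[11] G. Lan and Y. Zhou, Conditional gradient sliding for convex optimization, *SIAM J. Optim.* 26 (2016).

[12] H. Li and Z. Lin, Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis, arXiv:1608.06366.

[13] H. Lu and R. M. Freund, Generalized stochastic Frank-Wolfe algorithm with stochastic "substitute" gradient for structured convex optimization, *Math. Program.* 187 (2021).

[14] A. Mądry, Navigating central path with electrical flows: from flows to matchings, and back, *FOCS*, 2013.

[15] R. D. C. Monteiro and B. F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, *SIAM J. Optim.* 23 (2013).

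[16] J. A. Nelder and R. W. M. Wedderburn, Generalized linear models, *J. Roy. Statist. Soc. Ser. A* 135 (1972).

[17] Yu. Nesterov, Excessive gap technique in nonsmooth convex minimization, *SIAM J. Optim.* 16 (2005).

[18] J. Renegar, A polynomial-time algorithm, based on Newton's method, for linear programming, *Math. Program.* 40 (1988).

[19] A. Tsedenov and D. Kovalev, An optimal second-order algorithm for finite-sum optimization under average smoothness and convexity, arXiv:2610.10495.

[20] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *NeurIPS*, 2016.

[21] Z. Xiong and R. M. Freund, Using Taylor-approximated gradients to improve the Frank-Wolfe method for empirical risk minimization, arXiv:2208.13933.

[22] X. Zhang, L. Chen, Z. Li and J. Zhang, Near-optimal second-order convex finite-sum optimization under individual smoothness, arXiv:2610.42040.
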